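# POLYNOMIAL CONVERGENCE OF THE REGULARIZED LAGRANGE PRINCIPLE: A SMOOTHED ANALYSIS OF STACKELBERG/NASH EQUILIBRIA IN MARKOV CHAIN GAMES WITH TWO FOLLOWERS OR A LARGE LEADER

Claude

*Autonomous unpublished manuscript*

We study how accurately the Nash condition of the followers must be enforced in order to recover the optimistic Stackelberg/Nash equilibrium, in stationary strategies, of an ergodic Markov chain game. In the worst case the tolerance must be doubly exponentially small. We prove that an inverse polynomial tolerance suffices after a small random perturbation of the costs and transition probabilities. Let $n$ be the size of the game and $\sigma$ the magnitude of the perturbation. With at most two followers, the $\varepsilon$-approximate Stackelberg/Nash equilibria of the perturbed game form a set of expected diameter at most $(n/\sigma)^{C}\varepsilon^{1/14}$. The same holds, with exponent $1/240$, for any number of followers if the leader has at least 100 more state-action pairs than states. In both cases the global minimizers of the Tikhonov-regularized Lagrange problem converge to the equilibrium at a polynomial rate. We assume neither monotonicity nor uniqueness of the followers' response. An example shows that the polynomial error bound from which such a result would usually be derived is false for perturbed games.

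**Keywords:** Stackelberg games, Markov chains, Tikhonov regularization, convergence analysis, smoothed analysis.

## 1. Introduction

The *regularized Lagrange principle* replaces a leader-follower game by a single optimization problem. The Nash condition of the followers becomes a scalar constraint, the constraint is priced by a multiplier, and Tikhonov terms of weight $\delta$ are added. Trejo *et al.* (2015) developed this approach for ergodic Markov chain games with a leader and two followers, and applied the extraproximal method of Antipin (2005) to it. Their convergence theorem concerns the iteration at a fixed $\delta$, under a convexity hypothesis. It leaves open how small $\delta$ must be for the regularized solution to approximate the Stackelberg/Nash equilibrium.

Our aim is to answer this question, which arises for every method that enforces the Nash condition only approximately. The difficulty is that an approximate equilibrium may be far from all exact ones (Etessami and Yannakakis, 2010), and a leader who optimizes will exploit such points whenever they are profitable.

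Games with independent chains were studied by Altman *et al.* (2008) and Etesami (2024). Recent penalty and Tikhonov schemes for hierarchical games include those of Hori *et al.* (2026) and, for monotone followers, Cianchi *et al.* (2026). The general theory of such penalties rests on Hölder error bounds (Luo *et al.*, 1996), whose exponents can be exponentially small. Genericity theorems (Harsanyi, 1973; Scholtes and Stöhr, 2001) exclude degeneracy but give no constants. Volume estimates for nearly degenerate instances (Bürgisser *et al.*, 2008) grow with the degree of the degenerate set, which here has to account for exponentially many supports.

In the smoothed analysis of Spielman and Teng (2004), an arbitrary instance is perturbed at random. The two results closest to ours are of this kind. Beier and Vöcking (2006) proved that polynomial precision suffices for perturbed binary programs with linear inequalities. Their argument uses the monotonicity of an inequality in its right-hand side, which the indifference equations of a mixed equilibrium lack. Anagnostides and Sandholm (2024) proved a polynomial error bound for perturbed zero-sum matrix games. We know of no earlier polynomial bound even for the best Nash equilibrium of a perturbed general-sum bimatrix game.

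We perturb all costs and transitions of a game of size $n$ by noise of magnitude $\sigma$, and work with stationary strategies and the optimistic convention. Put $\alpha=1/7$ if there are at most two followers. Put $\alpha=1/100$ if there are more and the leader has at least 100 more state-action pairs than states. In these two cases we prove the following bounds, in expectation and up to a factor $(n/\sigma)^C$ with $C$ absolute:

- (a) relaxing the Nash condition by $\varepsilon$ changes the optimal value by at most $\varepsilon^{\alpha}$;
- (b) all $\varepsilon$-approximate Stackelberg/Nash equilibria lie within $\varepsilon^{\alpha/2}$ of the exact one;
- (c) all global minimizers of the regularized Lagrange problem lie within $\delta^{\alpha/4}$ of it.

These statements concern accuracy. They do not provide an efficient global solver, and with two followers the problem is NP-hard in the worst case (Conitzer and Sandholm, 2006).

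The proof takes no union bound over supports. We show that a badly conditioned approximate equilibrium yields a better conditioned one in all games along a long segment, or a piece of a plane, that passes very near the given game. Its direction comes from a list of polynomial length. A recurrence argument in the manner of Kac (1947) then shows that the given game itself is likely to have a better conditioned one. Progress is measured by a subdeterminant, as in the maximal-volume method (Goreinov and Tyrtyshnikov, 2001), so the losses of successive steps add instead of multiplying.

Section 2 describes the game and Section 3 formulates the problem. Section 4 expresses the equilibrium conditions through reduced costs. Section 5 proves the main theorem, Section 6 gives two examples, and Section 7 concludes.

## 2. Controllable Markov chains

The leader is player $0$ and the followers are players $1,\dots,N$. Player $l$ has $n_l$ states and a finite set $A_l$ of state-action pairs. The pair $a$ belongs to the state $i(a)$ and leads to state $j$ with probability $\pi(j|a)$. We write $A$ for the disjoint union of the $A_l$ and call $l$ the *owner* of $a\in A_l$.

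For an ergodic chain, the stationary strategies correspond to the points of the polytope

$$
C_l=\Big\{c\in\mathbb R_+^{A_l}:\ \sum_a c_a=1,\quad \sum_{i(a)=j}c_a=\sum_a\pi(j|a)c_a\ \text{ for all } j\Big\}.
$$

Its vertices are the deterministic strategies. For a profile $c=(c^0,\dots,c^N)\in\prod_l C_l$, the average cost of player $l$ is

$$
J^l(c)=\sum_{a_0,\dots,a_N}W^l(a_0,\dots,a_N)\,c_{a_0}\cdots c_{a_N},\qquad 0\le W^l\le 1 .
$$

Thus $J^l(c)=\langle p^l(c),c^l\rangle$, where the *cost vector* $p^l(c)$ does not depend on $c^l$. Games in normal form are the case $n_l=1$ for all $l$.

The *size* $n$ of the game is the total number of cost entries and transition probabilities, so $n\ge|A|\ge2$. The leader has $k_0=|A_0|-n_0$ degrees of freedom.

## 3. Formulation of the problem

**3.1. Stackelberg/Nash equilibrium concept.** The gap of Nikaidô and Isoda (1955) is

$$
g(c)=\sum_{l=1}^N\Big[J^l(c)-\min_{z\in C_l}\langle p^l(c),z\rangle\Big]\ge0 .
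$$

It vanishes exactly when the followers play a Nash equilibrium given $c^0$. Fix an objective $f=\sum_l\beta_lJ^l$ with $\sum_l|\beta_l|\le1$, and put

$$
V_\varepsilon=\min\{f(c):g(c)\le\varepsilon\},\qquad V=V_0 .
$$

**Definition 1.** Let $f=J^0$. The set of *$\varepsilon$-approximate Stackelberg/Nash equilibria* is

$$
\Sigma_\varepsilon=\{c:\ g(c)\le\varepsilon,\ J^0(c)\le V+\varepsilon\}.
$$

The points of $\Sigma_0$ are the (optimistic) *Stackelberg/Nash equilibria*.

**3.2. Regularized Lagrange principle.** Let $f_\delta$ and $g_\delta$ be any continuous functions with $|f_\delta-J^0|\le n\delta$ and $|g_\delta-g|\le n\delta$. This covers the addition of Tikhonov terms $\pm\frac\delta2\|c^l\|_2^2$. The regularized problem is

$$
\min_c\ \max_{\lambda\ge0}\Big\{f_\delta(c)+\lambda g_\delta(c)-\frac\delta2\lambda^2\Big\}
=\min_c\Big\{f_\delta(c)+\frac{[g_\delta(c)]_+^2}{2\delta}\Big\}. \tag{1}
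$$

**3.3. Perturbed games.** The games with given states and actions form a product $\mathcal G$ of unit intervals and simplices. Its center $G_u$ has uniform transitions and all costs equal to $1/2$.

**Definition 2.** Let $\bar G\in\mathcal G$ be arbitrary and $0<\sigma\le1/2$. The *$\sigma$-perturbation* of $\bar G$ is the random game

$$
G=(1-2\sigma)\bar G+\sigma G_u+\sigma\,\Xi ,
$$

where $\Xi$ is uniformly distributed on $\mathcal G$.

Hence $G$ is uniform on a translate $\Omega$ of $\sigma\mathcal G$. Every game in $\Omega$ has $\pi(j|a)\ge\sigma/n_l$. Its chains are ergodic, and every state has stationary mass at least $\sigma/n$. All events used in Section 5 are semialgebraic, hence measurable. The letter $C$ denotes absolute constants, and an unmarked norm is the maximum norm.

## 4. Markov format for the equilibrium conditions

**4.1. Reduced costs.** Fix a game in $\Omega$. Let $U_l\subset\mathbb R^{A_l}$ be the space of vectors of the form

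$$
u_a=\kappa+h_{i(a)}-\sum_j\pi(j|a)h_j .
$$

Then $U_l^\perp$ is the direction space of $C_l$. A *base* is a choice of one pair in each state.

**Lemma 1.** *Fix a base. For every $p\in\mathbb R^{A_l}$ there is a unique $r\in p+U_l$ that vanishes on the base, called the reduced cost vector. For nonbase $a$ we have $r_a=\langle p,t_a\rangle$, where $t_a\in U_l^\perp$, $\|t_a\|_1\le4/\sigma$, and $t_a$ equals $1$ at $a$ and $0$ at the other nonbase pairs. If $S_l\subset A_l$ contains the base, the vectors $t_a$ with $a\in S_l$ form a basis of the space of elements of $U_l^\perp$ supported in $S_l$.*

*Proof.* The transition matrix $P$ of the base contracts the span seminorm by the factor $1-\sigma$. So the equation $\kappa+h-Ph=p|_{\rm base}$ has a solution, unique up to adding a constant to $h$. It satisfies $|\kappa|\le\|p\|$ and $\operatorname{span}(h)\le2\|p\|/\sigma$. This gives existence, uniqueness and $\|r\|\le4\|p\|/\sigma$.

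The linear map $p\mapsto r$ annihilates $U_l$ and fixes the vectors that vanish on the base, which gives the properties of $t_a$. Finally, elements of $U_l$ take arbitrary values on the base, so an element of $U_l^\perp$ is determined by its nonbase entries. ∎

**4.2. Candidates.** A *candidate* consists of a profile $c$, a set $S\subset A$ containing $A_0$ and the support of $c$, and a vector $r^l\in p^l(c)+U_l$ for each follower. Its *value* is $f(c)$. We use the following terms.

- The candidate has *residual* at most $\eta$ if $|r_a|\le\eta$ for the followers' pairs in $S$, and $r_a\ge-\eta$ for $a\notin S$.
- It has *margin* $m$ at $a$ if either $a\in S$ and $c_a\ge m$, or $a\notin S$ and $r_a\ge m$. It has margin $m$ if this holds at every pair.
- It is *balanced* if the numbers $k_l=|S\cap A_l|-n_l$ satisfy $2k_l\le k_1+\dots+k_N$ for every follower $l$.

A candidate with residual zero satisfies $g(c)=0$.

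**Lemma 2.** *Let $\eta=17n\sqrt\varepsilon/\sigma^2$. If $V_\varepsilon\le v$, there is a balanced candidate with residual at most $\eta$ and value at most $v+\eta$.*

*Proof.* Take $c$ with $g(c)\le\varepsilon$ and $f(c)\le v$. For each follower, use a deterministic best reply as the base. Then $r^l\ge0$ and $\langle r^l,c^l\rangle\le\varepsilon$. Let $S$ consist of $A_0$ and the pairs with $r_a\le\sqrt\varepsilon$. The other pairs of each follower have total mass at most $\sqrt\varepsilon$.

In each state, transfer the probability of these other pairs to the base pair. Let $\mu$ be the old state distribution and $P'$ the new transition matrix. Then $\|\mu P'-\mu\|_1\le2\sqrt\varepsilon$, so the new stationary distribution is within $2\sqrt\varepsilon/\sigma$ of $\mu$. Each $c^l$ therefore moves by at most $4\sqrt\varepsilon/\sigma$ in $\ell_1$. By Lemma 1 the new profile has the stated residual and value.

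Suppose now that $k_l$ exceeds the sum of the other followers' $k_j$. Counting dimensions, we find a nonzero $d\in U_l^\perp$, supported in $S$, such that the change of each other $p^j$ along $d$ is orthogonal to the elements of $U_j^\perp$ supported in $S$. On $S\cap A_j$ this change agrees with an element of $U_j$. So we can move $c^l$ along $\pm d$ while keeping $r$ constant on $S$.

The objective is affine along this line. Move in a direction in which it does not increase, until a decreasing $c_b$ reaches $0$ or some $r_a$ with $a\notin S$ reaches $-\eta$. This must happen, because the entries of $d$ sum to zero. Remove $b$ from $S$ in the first case, and add $a$ to $S$ in the second. The excess of $k_l$ falls by one. When it reaches zero, the candidate is balanced. ∎

**4.3. The Jacobian and elementary perturbations.** A candidate is *based* if every player has a base contained in $S$ and the $r^l$ are the corresponding reduced costs. By Lemma 1, a candidate with residual $\eta$ can be made based by changing $r$ by at most $5\eta/\sigma$.

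For a based candidate, let $\mathcal C$ be the set of nonbase pairs in $S$, and let $\mathcal R\subset\mathcal C$ consist of those owned by followers. For $\xi\in\mathbb R^{\mathcal C}$ put $c(\xi)=c+\sum_b\xi_bt_b$, and define

$$
M=\big(\partial r_a/\partial\xi_b\big)_{a\in\mathcal R,\ b\in\mathcal C},\qquad Q=M_{\mathcal R\mathcal R}.
$$

A position $(a,b)$ is *free* if $a$ and $b$ have different owners. All other entries of $M$ vanish. By multilinearity and Lemma 1, as long as $c(\xi)\ge0$ the quantities $c,f,r,M$ are bounded and Lipschitz in $\xi$, with constants at most $(n/\sigma)^C$.

Let $(a,b)$ be free, with $a\in A_l$ and $b\in A_j$, and let $\omega\in[0,1]$. The *elementary perturbation* $sE_{ab\omega}$ adds

$$
s\,\mathbf 1[a_l=a]\,\big(\mathbf 1[a_j=b]-\omega\big)
$$

to $W^l(a_0,\dots,a_N)$. At any profile its effect is

$$
r_a\mapsto r_a+s(c_b-\omega),\qquad M_{ab}\mapsto M_{ab}+s. \tag{2}
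$$

No other entry of $r$ or $M$ changes, and $f$ changes by at most $|s|\,|c_b-\omega|$.

## 5. Convergence analysis

**5.1. Auxiliary results.** Fix a level $v$ and a small parameter $m$. We write $X\lesssim Y$ for $X\le(n/\sigma)^C\log^C(1/m)\,Y$. Until Section 5.4 we assume $m\le(\sigma/n)^{C_0}$, where the absolute constant $C_0$ is so large that each of the finitely many hidden factors is below $m^{-1/20}$.

Put $\rho=\sigma/(2n^2)$. A *$q$-dimensional move* is an action $(\varphi_s)_{s\in\mathbb R^q}$ by affine maps on the affine hull of $\Omega$ with the following property. For $s\in[0,\rho]^q$, the map $\varphi_s$ does not decrease volume and displaces the points of $\Omega$ by at most $2\rho$. Adding $\sum_i s_iE_{a_ib\omega}$, with distinct $a_1,\dots,a_q$, is an example.

Call $s$ *$\tau$-large* if $\tau\le\|s\|\le\rho$ and its first nonzero entry is positive.

**Lemma 3.** *Let $\mathcal E,\mathcal E'\subset\Omega$, and fix a list of $\nu$ moves of dimension $q$. Suppose that for every $G\in\mathcal E\setminus\mathcal E'$ some move on the list satisfies $\varphi_s(G)\notin\Omega\setminus\mathcal E'$ for all $\tau$-large $s$. Then*

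$$
\mathbb P(\mathcal E\setminus\mathcal E')\le3\nu(\tau/\rho)^q .
$$

*Proof.* Let $B\subset\mathcal E\setminus\mathcal E'$ be the set of games served by one move. The sets $\varphi_s(B)$ with $s\in\tau\mathbb Z^q\cap[0,\rho]^q$ are pairwise disjoint, since otherwise a $\tau$-large parameter would take a point of $B$ into $B$. There are at least $(\rho/\tau)^q$ of them, each of volume at least that of $B$.

They all lie within distance $2\rho$ of $\Omega$. This neighborhood is contained in a translate of $(1+1/n)\sigma\mathcal G$, whose volume is less than three times that of $\Omega$. Summing over the list gives the claim. ∎

The next lemma is an analogue, for mixed equilibria, of the gap estimates of Beier and Vöcking (2006).

**Lemma 4.** *Let $\varepsilon\le m^6$. Outside an event of probability $\lesssim m$, the inequality $V_\varepsilon\le v$ implies that there is a balanced based candidate with margin $m$, residual $\lesssim\sqrt\varepsilon$, and value exceeding $v$ by $\lesssim\sqrt\varepsilon$.*

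*Proof.* Take $\eta$ from Lemma 2, so that $2\eta\le m$, and order the pairs of $A$. Let $\mathcal E_j$ be the set of games having a balanced candidate with value at most $v+\eta$, residual at most $2^{j/n}\eta$, and margin $2^{2-j/n}m$ at the first $j$ pairs. By Lemma 2, $V_\varepsilon\le v$ implies $\mathcal E_0$. Consider a candidate witnessing $\mathcal E_j$, and let $b$ be the next pair.

If $b\notin S$, add $s$ to all costs of its owner that involve $b$. Since $c_b=0$, the only effect is to increase $r_b$ by $s$. For $s\ge5m$ we obtain a witness of $\mathcal E_{j+1}$.

If $b\in S$, let $D_a$ denote the data of a pair $a$, that is, its transition row and its slices of all the cost tensors. For the pairs $a$ in the state $i(b)$, set

$$
D_a'=D_b+e^s(D_a-D_b).
$$

This is a one-dimensional move, since its linear part has eigenvalues $1$ and $e^s$. Let $\mu\ge\sigma/n$ be the mass of the state. Put $c_a'=e^{-s}c_a$ for its pairs $a\ne b$, and $c_b'=e^{-s}c_b+(1-e^{-s})\mu$.

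Then $\sum c_a'D_a'=\sum c_aD_a$ over the state. So $c'$ is feasible in the new game, and all average costs and the cost vectors of the other players are unchanged. If the owner is a follower, $r$ transforms in that state by

$$
r_a'=r_b+e^s(r_a-r_b).
$$

For $0\le s\le\rho$, the residual grows by a factor at most $2e^s-1\le2^{1/n}$. The established margins of $r$ do not decrease, because there $r_a\ge r_b$. Those of $c$ shrink by a factor at most $2^{1/n}$. For $s\ge8nm/\sigma$ we also have $c_b'\ge4m$, so we again obtain a witness of $\mathcal E_{j+1}$.

Lemma 3, applied to these two moves, gives $\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\lesssim m$. Sum over $j<|A|\le n$ and make the final candidate based. ∎

We shall iterate Lemma 3 in the following form.

**Lemma 5.** *Let $\mathcal K_0\subset\dots\subset\mathcal K_T$ be classes of candidates. Let each candidate have a potential $\Psi\in[1,2^T)$, and let some candidates be called terminal. Fix a list of $\nu$ moves of dimension $q$. Suppose that, for each nonterminal candidate in $\mathcal K_j$ with $j<T$, some move on the list has this property: every game in $\Omega$ reached with a $\tau$-large parameter has a candidate in $\mathcal K_{j+1}$ with at least twice the potential. Then the probability that $G$ has a candidate in $\mathcal K_0$ but no terminal candidate in $\mathcal K_T$ is at most $3T\nu(\tau/\rho)^q$.*

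*Proof.* Let $\mathcal E_j$ be the set of games having either a terminal candidate in $\mathcal K_T$ or a candidate in $\mathcal K_j$ with $\Psi\ge2^j$. Apply Lemma 3 to each pair $\mathcal E_j,\mathcal E_{j+1}$. For $j=T$ only the first alternative is possible. ∎

In each application, $\mathcal K_j$ consists of the balanced based candidates that meet the initial bounds on value, margin and residual, each relaxed by $j$ times the loss of one step.

The potentials are weighted minors. For a matrix $X$ and $\tau>0$, put

$$
\Psi_\tau(X)=\max_{|I|=|L|}\tau^{-|I|}\,|\det X_{IL}|,
$$

where the empty minor equals $1$. We only use $X\in\{M,Q\}$ and $\tau\ge m^{18}$, so we can take $T\lesssim1$. **The total loss is therefore $\lesssim$ the loss of one step.**

**Lemma 6.** *Let $(I,L)$ attain $\Psi_\tau(X)$. The entries of $X_{IL}^{-1}$ are at most $1/\tau$ in modulus, and those of $X_{aL}X_{IL}^{-1}$ are at most $1$ for every row $a$. For $b\notin L$, let $d^b$ be the vector supported on $L\cup\{b\}$ with $d^b_b=1$ and $(Xd^b)_I=0$. Then $\|d^b\|=1$, and for $a\notin I$*

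$$
|(Xd^b)_a|=\frac{|\det X_{I+a,\,L+b}|}{|\det X_{IL}|}\le\tau . \tag{3}
$$

*Proof.* By Cramer's rule and Schur's formula, each quantity is, up to sign, a minor divided by $\det X_{IL}$. The minor has order $|I|-1$, $|I|$ or $|I|+1$, and maximality bounds the ratio by $1/\tau$, $1$ or $\tau$, respectively. ∎

**5.2. At most two followers.**

**Lemma 7.** *If $N\le2$ and $\varepsilon=m^{6.6}$, then $\mathbb P(V_\varepsilon\le v,\ V>v+m)\lesssim m$.*

*Proof.* Start from Lemma 4 and keep the leader's strategy fixed. If $N=1$, balance makes $\mathcal R$ empty, so the candidate has residual zero.

Let $N=2$. Then $r$ is affine in the followers' coordinates, with constant Jacobian $Q$. Balance gives $k_1=k_2$, so $Q$ consists of two square off-diagonal blocks. Put $\theta=m^{1.1}$ and $\tau=m^{2.2}$, and use the potential $\Psi_\tau(Q)$. Call a candidate terminal if the maximum is attained at the whole matrix.

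For a nonterminal candidate, take a maximizing pair $(I,L)$ and a row $a\notin I$. A nonsingular submatrix uses as many rows of one follower as columns of the other. Hence some $b\notin L$ makes $(a,b)$ free.

Move the profile to $c(td^b)$, with $|t|\le\theta$, so that $c_b$ becomes a multiple $\omega$ of $\theta$. The value and margin lose $\lesssim\theta$, and by (3) the residual grows by at most $\tau\theta$. By (2), the perturbation $sE_{ab\omega}$ now changes neither $r$ nor $f$. It changes $\det Q_{I+a,L+b}$ by $\pm s\det Q_{IL}$, so the potential at least doubles for every $s\ge3\tau$.

There are $\lesssim1/\theta$ triples $(a,b,\omega)$. By Lemma 5 we obtain a terminal candidate, except with probability $\lesssim\tau/\theta\le m$. Its residual is $\lesssim m^{3.3}$, and the entries of $Q^{-1}$ are at most $1/\tau$. The step $\xi=-Q^{-1}r_{\mathcal R}$ has norm $\lesssim m^{1.1}$. It annihilates $r_{\mathcal R}$, keeps all margins positive, and leaves the value below $v+m$. ∎

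**5.3. Any number of followers.** With three or more followers, moving the profile changes the Jacobian, so the grid for $\omega$ must be finer than $\tau$. We compensate for the longer list by perturbing several rows at once.

**Lemma 8.** *If $k_0\ge100$ and $\varepsilon=m^{94}$, then $\mathbb P(V_\varepsilon\le v,\ V>v+m)\lesssim m$.*

*Proof.* Start from Lemma 4, which gives residual $\lesssim m^{47}$. Each of the three steps below discards an event of probability $\lesssim m$.

*Step 1: bounded corank of $Q$.* Call $(I,L)$ *admissible* if the $u=|\mathcal R|-|I|$ unused rows of $Q$ can be matched to its unused columns through free positions. Let follower $l$ own $x_l$ unused rows and $y_l$ unused columns. By Hall's theorem, admissibility means $x_l+y_l\le u$ for all $l$. The empty pair is admissible by balance.

For an admissible pair with $u>0$, there are an unused column $b$ and at least $u/2$ unused rows $a$ such that $(a,b)$ is free and $(I+a,L+b)$ is admissible. There are two cases.

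- Suppose $x_l+y_l=u$ for some $l$. The rows of $l$ and the columns of the others form a square block of free positions, and so do the remaining rows and columns. Use the larger block.
- Otherwise every free position preserves admissibility. Since at most one follower owns more than $u/2$ unused rows, and that follower cannot own all unused columns, some column has an owner with $x_l\le u/2$.

Let $\Psi$ be the maximum of $m^{-|I|}|\det Q_{IL}|$ over admissible pairs. Call a candidate terminal if some maximizer has $u\le94$.

For a nonterminal candidate, choose a column $b$ and 48 rows $a_i$ as above. Choose a multiple $\omega\in[0,1]$ of $m^{47}$ within $m^{47}$ of $c_b$, and add $\sum_is_iE_{a_ib\omega}$ without moving the profile. The value and residual lose at most $m^{47}$. The minor $(I+a_i,L+b)$ had modulus at most $m|\det Q_{IL}|$ and changes by $\pm s_i\det Q_{IL}$. So $\Psi$ at least doubles when $\|s\|\ge3m$. Lemma 5 gives a terminal candidate, except with probability $\lesssim m^{-47}m^{48}=m$.

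For a terminal candidate, fix a matching of the unused rows and columns, and add $\pm m$ to $Q$ at its $u$ positions. The determinant is multi-affine in these entries, with top coefficient $\pm\det Q_{IL}$. So for some choice of signs the resulting matrix $Q'$ satisfies

$$
|\det Q'|\ge m^{|\mathcal R|}\Psi .
$$

The cofactor of a free position of $Q'$ is a sum of at most $2^{u}$ terms. Each is $\pm m^j$ times an admissible minor of $Q$ of order $|\mathcal R|-1-j$, so each has modulus at most $m^{|\mathcal R|-1}\Psi$.

Write $(Q')^{-1}=Y+Z$, where $Y$ is block diagonal with respect to owners and $Z$ has zero diagonal blocks. The cofactor bound gives $\|Z\|\lesssim m^{-1}$. Since $Q'$ has zero diagonal blocks, $(Q'Z)_{ll}$ is the identity. Using $YQ'=\mathrm{Id}-ZQ'$, we obtain

$$
Y_{ll}=(YQ'Z)_{ll}=-(ZQ'Z)_{ll}.
$$

Thus $\|(Q')^{-1}\|\lesssim m^{-2}$. As $Q'-Q$ has rank at most 94, there is $\gamma\gtrsim m^2$ such that

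$$
\|Q\xi\|\ge\gamma\|\xi\|\quad\text{on a subspace of codimension at most }94. \tag{4}
$$

*Step 2: at most one unused row of $M$.* Put $\tau=m^{18}$ and use the potential $\Psi_\tau(M)$. Include (4) in the definition of the classes $\mathcal K_j$, relaxing $\gamma$ by $\lesssim m^{29}$ per step. Call a candidate terminal if some maximizer $(I,L)$ omits at most one row.

For any maximizer, the vectors $d^{b'}$ with $b'\notin L$ span a space of dimension at least $k_0>94$. This space contains a unit vector $\xi=(\xi_0,\xi_F)$ whose follower part $\xi_F$ lies in the subspace in (4). By (3), $\|M\xi\|\le n\tau$, and therefore

$$
\gamma\|\xi_F\|\le\|Q\xi_F\|\lesssim\tau+\|\xi_0\| .
$$

It follows that $\|\xi_0\|\gtrsim m^2$. Hence there are $d=d^{b'}$ and a column $b$ **of the leader** with

$$
|d_b|\gtrsim m^2. \tag{5}
$$

Suppose two rows $a_1,a_2$ are unused. Move to $c(td)$, with $|t|\lesssim m^{29}$, so that $c_b$ becomes a multiple $\omega$ of $m^{31}$. The value and margin lose $\lesssim m^{29}$, and the residual grows by $\lesssim\tau|t|+t^2\lesssim m^{47}$. The Jacobian becomes $M+\Delta$ with $\|\Delta\|\lesssim m^{29}$. By Lemma 6,

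$$
|\det(M+\Delta)_{IL}|\ge\tfrac12|\det M_{IL}| .
$$

Let $d'$ be the analogue of $d$ for $M+\Delta$, with the same $I,L,b'$. Then $M_{IL}(d'-d)_L=-(\Delta d')_I$. Lemma 6 gives $\|d'-d\|\lesssim m^{11}$ and $\|M(d'-d)\|\lesssim m^{29}$. Consequently

$$
|d_b'|\ge\tfrac12|d_b|,\qquad\|(M+\Delta)d'\|\le2\tau .
$$

Now add $s_1E_{a_1b\omega}+s_2E_{a_2b\omega}$. This changes neither $r$, $f$, $Q$ nor the rows $I$ of the Jacobian. By Schur's formula, the new minor $(I+a_i,L+b')$ has modulus at least

$$
\tfrac12|\det M_{IL}|\,\big(\tfrac12|s_i|\,|d_b|-2\tau\big).
$$

So the potential at least doubles once $\|s\|\ge12\tau/|d_b|$, a threshold $\lesssim m^{16}$. Lemma 5 gives a terminal candidate, except with probability $\lesssim m^{-31}(m^{16})^2=m$.

*Step 3: the last equation.* Take a terminal candidate, with $d$ and $b$ as in (5). For $0\le t\le m^{21}$ consider the map

$$
z\mapsto z-M_{IL}^{-1}\,r_I\big(c(td+z)\big)
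$$

on vectors supported on $L$ with $\|z\|\le m^{21}$. Its Lipschitz constant is $\lesssim m^{21}/\tau=m^3$. Since $(Md)_I=0$, it moves the origin by $\lesssim(m^{47}+t^2)/\tau$. It therefore has a fixed point $z(t)$, continuous in $t$, with

$$
\|z(t)\|\lesssim m^{24},\qquad\|z(0)\|\lesssim m^{29}.
$$

We obtain an arc of profiles $c(td+z(t))$ on which $r_I=0$, all margins are positive, and the value is below $v+m/2$. If no row is unused, we are done.

Otherwise let $a$ be the unused row, and write $r_a(t)$ and $c_b(t)$ for values along the arc. The equation for $z(0)$ gives $\|M_{IL}z(0)\|\lesssim m^{47}$. By the bound on $M_{aL}M_{IL}^{-1}$ and by (5),

$$
|r_a(0)|\lesssim m^{47},\qquad|c_b(m^{21})-c_b(0)|\gtrsim m^{23}.
$$

If $r_a$ vanishes somewhere on the arc, we are done again. Otherwise it has constant sign. Choose $\omega$, from a fixed grid of $\lesssim m^{-23}$ points, in the middle third of the interval between $c_b(0)$ and $c_b(m^{21})$.

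Add $\pm sE_{ab\omega}$, with the sign chosen so that the change of $r_a(0)$ opposes the sign of $r_a$. At the other end of the arc the change then reinforces that sign. For all $s$ above a threshold $\lesssim m^{47}/m^{23}=m^{24}$, the new function $r_a(t)$ changes sign on the arc.

By (2), the other equations and the margins are unaffected, and the value changes by $\lesssim m^{21}$. So each of these games that lies in $\Omega$ has $V\le v+m$. Lemma 3 shows that the same holds for $G$, except with probability $\lesssim m^{-23}m^{24}=m$. ∎

**5.4. Main convergence theorem.**

**Theorem 1.** *Let $G$ be the $\sigma$-perturbation of an arbitrary Markov chain game of size $n$. Assume that $N\le2$, and put $\alpha=1/7$, or that $k_0\ge100$, and put $\alpha=1/100$. There is an absolute constant $C$ such that the following hold for all $\varepsilon,\delta\in(0,1]$ and $\lambda\ge1$.*

*(a) For every objective $f$ as in Section 3.1,*

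$$
\mathbb E\,[V-V_\varepsilon]\le(n/\sigma)^C\varepsilon^{\alpha}.
$$

*(b) The Stackelberg/Nash equilibrium $c^*$ of $G$ is almost surely unique, and in the $\ell_1$ norm*

$$
\mathbb E\,[\operatorname{diam}\Sigma_\varepsilon]\le(n/\sigma)^C\varepsilon^{\alpha/2}.
$$

*(c) With the maximum taken over all global minimizers $c_\delta$ of (1),*

$$
\mathbb E\,\big[\max\|c_\delta-c^*\|_1\big]\le(n/\sigma)^C\delta^{\alpha/4}.
$$

*For the global minimizers of $J^0+\lambda g$, the bound is $(n/\sigma)^C\lambda^{-\alpha/2}$.*

*Proof.* (a) Put $m=\varepsilon^{1/6.6}$ in the first case and $m=\varepsilon^{1/94}$ in the second. If $m>(\sigma/n)^{C_0}$, the claim holds for large $C$ because $|f|\le1$. Otherwise Lemma 7 or Lemma 8 gives

$$
\mathbb E[V-V_\varepsilon]\le m+\int_{-1}^1\mathbb P(V_\varepsilon\le v<V-m)\,dv\lesssim m .
$$

Lowering the exponent to $\alpha$ absorbs the logarithms.

(b) We use a continuous form of the isolation argument of Mulmuley *et al.* (1987). Let $f=J^0$ and fix $a\in A$. Obtain $G_t$ from $G$ by adding $t$ to all the leader's costs that involve $a$. This adds $tc_a$ to $J^0$ and does not change $g$. Every $c\in\Sigma_\varepsilon(G)$ therefore satisfies

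$$
V_\varepsilon(G_{\pm h})\le V(G)+\varepsilon\pm hc_a .
$$

Let $w_a\le1$ be the length of the smallest interval containing $c_a$ for all $c\in\Sigma_\varepsilon(G)$. For $h>0$ we get

$$
hw_a\le\big[2V(G)-V(G_h)-V(G_{-h})\big]+\sum_\pm(V-V_\varepsilon)(G_{\pm h})+2\varepsilon. \tag{6}
$$

We have $\mathbb P(G_h\notin\Omega)\le nh/\sigma$, and likewise for $-h$. Write the uniform law on $\Omega$ as length along the lines $t\mapsto G_t$, integrated against a measure on those lines. Dividing the last bound by $h$ and letting $h\to0$ shows that the lines meeting $\Omega$ in a segment have total measure at most $n/\sigma$.

On each line $V$ is concave with slopes in $[0,1]$. So the bracket in (6) is nonnegative and has integral at most $h^2$ over the line. Its expectation is at most $nh^2/\sigma$.

On the event $G_{\pm h}\in\Omega$, the sum in (6) has integral at most twice the bound in (a), because translations preserve volume. Hence

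$$
\mathbb E\,w_a\le\frac{3nh}\sigma+\frac{2(n/\sigma)^C\varepsilon^\alpha+2\varepsilon}{h}.
$$

Take $h=\varepsilon^{\alpha/2}$ and sum over $a$. Uniqueness follows from $\Sigma_0\subset\Sigma_\varepsilon$ as $\varepsilon\to0$.

(c) Comparing $c_\delta$ with $c^*$ in (1) gives

$$
J^0(c_\delta)+\frac{[g_\delta(c_\delta)]_+^2}{2\delta}\le V+2n\delta+\frac{n^2\delta}2\le V+2n^2\delta .
$$

Since $0\le J^0\le1$, it follows that $g(c_\delta)\le4n\sqrt\delta$. So $c_\delta\in\Sigma_\varepsilon$ with $\varepsilon=2n^2\sqrt\delta$. If $\varepsilon\le1$, apply (b); otherwise the claim is trivial. A minimizer of $J^0+\lambda g$ satisfies $J^0+\lambda g\le V$, and so lies in $\Sigma_{1/\lambda}$. ∎

For $k_0\ge100$, part (b) gives the exponent $1/200$, which is slightly better than the $1/240$ stated in the abstract.

**Remark 1.** Give each follower one state and the leader a single pair, and take $f=\pm(J^1+J^2)/2$. Part (a) then compares the best and the worst social cost over the $\varepsilon$-Nash equilibria of a perturbed bimatrix game with those over its exact equilibria. The expected differences are at most $(n/\sigma)^C\varepsilon^{1/7}$.

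## 6. Examples

**Example 1 (the perturbation is needed).** We use the standard device of repeated squaring. Every player has one state. The leader and follower 2 have actions $0,\dots,k$, played with probabilities $x_i$ and $z_i$, and follower 2 has zero costs. Follower 1 has a default action of cost $1/2$, played with probability $y_0$. It also has one action of cost $(1+\phi)/2$ for each of the functions

$$
\phi=z_i-x_i,\qquad\phi=x_{i+1}-x_iz_i\quad(1\le i<k),\qquad\phi=-x_k .
$$

The leader's cost is $1-x_1y_0$.

In an exact equilibrium with $y_0>0$, every $\phi$ is nonnegative. Then $x_k=0$ and $x_i^2\le x_{i+1}$, so $x_1=0$. Thus $V=1$.

On the other hand, take $y_0=1$ and $x_i=z_i=2^{-2^{i-1}}$ for $i\ge1$. This profile has gap below $2^{-2^{k-1}}$ and leader's cost $1/2$. Here $n=O(k^3)$, yet a doubly exponentially small tolerance still changes the value by $1/2$.

**Example 2 (the perturbed game has no polynomial error bound).** The leader has a single pair. Follower 1 has states $0,\dots,k$ and follower 2 has states $1,\dots,k$, with two actions in each state. In $\bar G$ the transitions are uniform. Each follower pays $1$ if both occupy the same state and choose different actions, and pays $0$ otherwise. Let $\sigma=\beta/k$, where $\beta>0$ is a small absolute constant.

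For $w\in\{0,1\}^k$, use as bases the action $w_i$ in each state $i\ge1$ and the action $0$ in state $0$. Let $r(w)$ be the reduced cost of the other pair $a$ of state $0$ when follower 2 plays $w$. Let $c^w$ be the profile that follows $w$ and mixes evenly in state $0$.

All transition rows are within $O(\sigma)$ of uniform. So each deviation from $w$ has reduced cost $\Omega(1/k)$ at every profile within $\ell_1$-distance $\beta/k$ of $c^w$, whichever base pair is used in state $0$. It follows that $g(c^w)\le|r(w)|$.

It also follows that an equilibrium within this distance must play $w$. Since $r(w)\ne0$ almost surely, it must be pure in state $0$, which is impossible for small $\beta$. So $c^w$ is at distance at least $\beta/k$ from all equilibria.

Condition on the transitions and put $\varepsilon=2^{-k}$. Each $r(w)$ is a centered linear form in independent uniform variables, hence symmetric and unimodal, and $|r(w)|\le1$. Therefore $\mathbb P(|r(w)|\le\varepsilon)\ge\varepsilon$.

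The cost of $a$ against the pair $(i,w_i)$ enters $r(w)$ with coefficient $\Omega(1/k)$, and does not enter $r(w')$ when $w_i'\ne w_i$. Hence one event $\{|r(w)|\le\varepsilon\}$ has probability $O(k^2\varepsilon)$, and two distinct ones have joint probability $O(k^4\varepsilon^2)$. By the second moment inequality, at least one occurs with probability $\Omega(k^{-4})$.

Thus the largest distance from a profile with gap at most $2^{-k}$ to the equilibrium set has expectation $\Omega(k^{-5})$, although $n/\sigma=O(k^3)$. Spurious approximate equilibria survive the perturbation. Theorem 1 shows that they are unlikely to be nearly optimal for the leader.

## 7. Conclusion

For randomly perturbed Markov chain games, a polynomially small regularization parameter, or a polynomially large multiplier, locates the optimistic stationary Stackelberg/Nash equilibrium to any inverse polynomial accuracy. We proved this for at most two followers, and for any number of followers when the leader has at least 100 degrees of freedom. Without perturbation the required tolerance can be doubly exponentially small.

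The argument does not cover three or more followers facing a leader with fewer than 100 degrees of freedom, nor models in which only the costs of a multistate game are perturbed. We do not claim that the exponents are optimal. In particular, we have not shown that a polynomial multiplier makes the penalty exact.
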